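# Optimal Ordinal Policies in Heterogeneous Asynchronous Multi-player Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In synchronous multi-player bandits, the ranking of the arms determines an optimal allocation. This fails for asynchronous players, because the number of players worth placing on an arm depends on the values of the means. We ask what fraction of the optimal payout can be secured from the ranking alone, and determine it exactly. It is the root $\rho^\star\approx0.772$ of an explicit integral equation. A randomized policy attains $\rho^\star$ for all activation probabilities and all numbers of players and arms, and no larger constant is possible even for identical players. For deterministic policies, the best ratio lies between $e^{-1/e}\approx0.692$ and $1/\sqrt2\approx0.707$. Both of our policies improve on the worst-case guarantee $1/\sqrt e\approx0.607$ previously obtained with full knowledge of the means. As an application, we obtain approximation regret of order $\sqrt T$ against adversarial payouts by learning only a permutation of the arms.

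## 1 Introduction

Multi-player bandits model devices that share radio channels of unknown quality. A transmission succeeds when no other device uses the same channel at the same time. In the asynchronous version (Bonnefoi et al., 2017; Dakdouk, 2022; Richard et al., 2024), each device transmits only with some probability, so it can be profitable to place several devices on one channel.

Choosing the allocation is then a problem in itself. Dakdouk (2022) showed that a greedy algorithm solves it for identical players. For heterogeneous players, Arroues-Paykin, Boursier and Perchet (2026) proved that it is NP-hard. They also showed that greedy is an $e^{-\max_i p_i}$-approximation, where $p_i$ is the activation probability of player $i$, and a $1/\sqrt e$-approximation when the most active players are placed first. The latter is the best worst-case guarantee we know of in the literature.

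These algorithms use the numerical values of the means, and they regroup the players when the values change. The synchronous problem needs neither: one player goes to each of the best arms. It is natural to ask how much of this simplicity survives.

> *If the players must be grouped without knowledge of the means, and the $k$-th group is then sent to the $k$-th best arm, what fraction of the optimal payout can be guaranteed?*

Some loss is unavoidable. When the first arm is far better than the rest, it should be filled until collisions cancel any further gain. When all arms are nearly equal, the players should be spread out. The ranking is the same in both cases.

**Contributions.** Let $G:[0,1/e]\to[0,1]$ be the inverse of $t\mapsto te^{-t}$, and let $\rho^\star$ be the solution of

$$
J(\rho):=G(\rho/e)+\int_0^1 G\big(\rho u^2e^{-u}\big)\,\frac{du}{u^2}=1. \tag{1}
$$

The function $J$ is continuous and strictly increasing, with $J(0)=0$ and $J(1)>1$, so $\rho^\star$ is well defined. Numerically, $\rho^\star\approx0.772$.

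We prove that the answer to the question is $\rho^\star$. Section 3 shows that no policy does better, using many identical and rarely active players.

Section 4 first gives a simple deterministic policy with ratio $e^{-1/e}$, and shows that deterministic policies cannot exceed $1/\sqrt2$. It then proves our main result, a randomized policy with ratio $\rho^\star$ on every instance, with no additive error. Thus neither heterogeneity nor the indivisibility of players lowers the worst-case ratio. When the means are known, this also gives a deterministic polynomial-time $\rho^\star$-approximation.

Section 5 uses these policies to learn against adversarial payouts.

## 2 Preliminaries and notations

There are $N$ players, independently active with known probabilities $1>p_1\ge\dots\ge p_N>0$. There are $K$ arms, indexed so that their means satisfy $\theta_1\ge\dots\ge\theta_K\ge0$. An allocation $S=(S_1,\dots,S_K)$ is a list of disjoint groups of players, and may leave some players out. Its payout is

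$$
\mu_\theta(S)=\sum_{k}\theta_kf(S_k),\qquad f(A)=\sum_{i\in A}p_i\prod_{j\in A\setminus\{i\}}(1-p_j).
$$

We call $f(A)$ the *occupancy* of $A$. Write $\mathrm{OPT}(\theta)=\max_S\mu_\theta(S)$, and let $\mathrm{OPT}_k$ be the optimum with $k$ arms of mean $1$.

**Definition 1.** An *ordinal policy* is a random allocation $S$ whose law depends only on $p$ and $K$. It has *ratio* $\alpha$ if $\mathbb E\,\mu_\theta(S)\ge\alpha\,\mathrm{OPT}(\theta)$ for every nonincreasing $\theta\ge0$.

By continuity, requiring distinct positive means would not change this notion.

**Lemma 2.** *An ordinal policy has ratio $\alpha$ if and only if $\sum_{l\le k}\mathbb Ef(S_l)\ge\alpha\,\mathrm{OPT}_k$ for all $k\le K$.*

*Proof.* For necessity, take $\theta=(1,\dots,1,0,\dots,0)$. For sufficiency, set $\theta_{K+1}=0$ and apply the identity $\mu_\theta(S)=\sum_k(\theta_k-\theta_{k+1})\sum_{l\le k}f(S_l)$ both to the policy and to an optimal allocation. ∎

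Following Arroues-Paykin et al. (2026), we use the *load* $L(A)=\sum_{i\in A}r_i$ and the *log-load* $W(A)=\sum_{i\in A}w_i$, where

$$
r_i=\frac{p_i}{1-p_i},\qquad w_i=-\ln(1-p_i).
$$

Then $f(A)=L(A)e^{-W(A)}$. Let $g(t)=te^{-t}$, so that $G$ is the inverse of $g$ on $[0,1]$ and is convex and increasing. The function $h(t)=g(\min\{t,1\})$ is concave and nondecreasing.

Put $c(w)=(e^w-1)/w$, which is increasing and at least $1$. With $c_i=c(w_i)$, we have $r_i=c_iw_i$ and $p_i=c_ig(w_i)$.

Finally, let $H(t)=t\,h(1/t)$, with $H(0)=0$. This function is concave, since

$$
H'(t)=1/e\quad(t\le1),\qquad H'(t)=t^{-2}e^{-1/t}\quad(t\ge1).
$$

The substitution $u=1/t$ gives $J(\rho)=\int_0^\infty G(\rho H'(t))\,dt$.

We compare our policies with a relaxation in which each player receives a share of an arm. For $s\in[0,1]$, define

$$
\phi_i(s)=\begin{cases}r_iH(s/w_i)&\text{if }w_i\le1,\\ s\,p_i&\text{if }w_i>1,\end{cases}
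\qquad
R_k=\max\Big\{\sum_i\phi_i(s_i): s\in[0,1]^N,\ \sum_is_i\le k\Big\}.
$$

**Lemma 3.** *We have $\mathrm{OPT}_k\le R_k$. Moreover, for $s\in[0,1]$,*

$$
\phi_i(s)\le s\,c_i/e,\qquad\text{and}\qquad e\,g(\tau)\,\phi_i(s)\le s\,p_i\quad\text{if }0<\tau\le\min\{w_i,1\}. \tag{2}
$$

*Proof.* In an allocation on $k$ arms, give player $i\in S_l$ the share $s_i=w_i/W(S_l)$, and give unassigned players the share $0$. The shares sum to at most $k$. Player $i$ contributes $r_ie^{-W(S_l)}=s_ic_i\,g(w_i/s_i)$ to the occupancy. If $w_i\le1$, this is at most $\phi_i(s_i)$ because $g\le h$. If $w_i>1$, the same holds because $g$ decreases on $[1,\infty)$.

The first bound in (2) follows from $g\le h\le1/e$. When $w_i\le1$, it implies the second, since $c_ig(\tau)\le c_ig(w_i)=p_i$. When $w_i>1$, use $e\,g(\tau)\le1$. ∎

## 3 The limit of ordinal policies

We begin with the impossibility result, which explains equation (1) and holds regardless of computational power.

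**Theorem 4.** *For every $\alpha>\rho^\star$, there is an instance with identical players on which no ordinal policy has ratio $\alpha$.*

*Proof.* Suppose that a ratio $\alpha<1$ is achievable on all such instances. We show that $J(\alpha)\le1$.

Fix integers $n$ and $K$, and take $N$ players with $w_i=n/N$. Then $f(A)=c(n/N)\,g(W(A))$, and $c(n/N)\to1$ as $N\to\infty$. Placing $\lfloor N/\max\{k,n\}\rfloor$ players on each of $k$ arms shows that

$$
\liminf_{N\to\infty}\mathrm{OPT}_k\ge k\,h(n/k)=nH(k/n)\ge\sum_{l\le k}H'(l/n).
$$

For a policy of ratio $\alpha$, set $z_l=\mathbb E\,g(W(S_l))$. Jensen's inequality gives $z_l\le h(\mathbb EW(S_l))$, so $G(z_l)\le\mathbb EW(S_l)$. Pass to a subsequence along which $z$ converges, and put $v_l=\alpha H'(l/n)$. The limit satisfies

$$
\sum_{l\le K}G(z_l)\le n,\qquad \sum_{l\le k}z_l\ge\sum_{l\le k}v_l\quad(k\le K),
$$

where the second family of inequalities comes from Lemma 2.

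The numbers $G'(v_l)$ are positive and nonincreasing in $l$. Convexity and summation by parts therefore give

$$
\sum_{l\le K}\big(G(z_l)-G(v_l)\big)\ge\sum_{l\le K}G'(v_l)(z_l-v_l)\ge0.
$$

Hence $\frac1n\sum_{l\le K}G(\alpha H'(l/n))\le1$. Letting $K\to\infty$ gives $\int_{1/n}^\infty G(\alpha H'(t))\,dt\le1$. Letting $n\to\infty$ gives $J(\alpha)\le1$. ∎

## 4 Ordinal oracles for the allocation problem

### 4.1 Robust and incremental maximization

The loss caused by using rankings in place of values is known in social choice as distortion (Procaccia and Rosenschein, 2006). Lemma 2 is the usual passage to prefix sums, as in approximate majorization (Goel and Meyerson, 2006). It connects our question to two lines of work.

**Robust matchings.** Hassin and Rubinstein (2002) find a matching whose $k$ heaviest edges weigh at least $1/\sqrt2$ times as much as the best matching of at most $k$ edges, for every $k$. Matuschke, Skutella and Soto (2018) reach $1/\ln4$ with randomization, and give the upper bound $(1+1/\sqrt2)/2$. Our problem has this form, with groups of unbounded size in place of edges.

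**Incremental maximization.** For a class of objectives that includes set packing, Bernstein et al. (2022) obtain the fraction $0.381$. Disser et al. (2023) obtain $0.564$ with randomization. In their model the selected sets may overlap, and a different packing may be extracted for each $k$.

These results do not provide a constant-ratio ordinal policy for our problem. Our proofs use the form of the collision probability, through Lemma 3.

### 4.2 Approximation bound of next fit

The first policy is the next-fit rule of bin covering (Assmann et al., 1984), applied to log-loads.

> **Algorithm 1 (next fit).** Take the players in decreasing order of activation probability. Add them to the current group until its log-load is at least $1/e$, and then start the next group. Stop when the players or the arms run out.

**Theorem 5.** *Next fit has ratio $e^{-1/e}$. There is an instance on which no deterministic ordinal policy has ratio above $1/\sqrt2$.*

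*Sketch of proof.* Each player competes with a log-load below $1/e$, so a transmission succeeds with probability at least $e^{-1/e}$. This handles the prefixes that contain all players. In any other prefix, every group has reached the threshold, and $g(1/e)=e^{-1/e}\max g$. The upper bound uses two players. Appendix A gives the full proof.

### 4.3 Approximation bound of the sweep

**Theorem 6.** *For every $p$ and $K$, there is an ordinal policy with*

$$
\sum_{l\le k}\mathbb Ef(S_l)\ge\rho^\star R_k\qquad\text{for all }k\le K.
$$

*In particular, it has ratio $\rho^\star$. Its groups are always successive, possibly empty, intervals of $1,\dots,N$.*

The proof turns the relaxation into a target occupancy for each group. It meets these targets with fractions of players, keeping a small part of each player in reserve. The reserves then pay for rounding.

Write $\rho=\rho^\star$ and $m_\star=G(\rho/e)$, so that $\rho=e\,g(m_\star)$. Appendix B verifies that

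$$
0.77<\rho<0.775,\qquad m_\star<0.45. \tag{3}
$$

**Demands.** Call player $i$ *large* if $w_i\ge m_\star$, and *small* otherwise. Its *demand* is the following positive function of $s\in[0,1]$:

$$
y_i(s)=\begin{cases}p_i&\text{if $i$ is large},\\ \rho\,c_iH'(s/w_i)&\text{if $i$ is small}.\end{cases}
$$

Then $\rho\,\phi_i(s)\le\int_0^sy_i$, by (2) for large players and with equality for small ones. Place the $N$ demands side by side, and let $y:[0,N]\to(0,1)$ be their nonincreasing rearrangement. We obtain $\rho R_k\le\int_0^{\min\{k,N\}}y$. It therefore suffices to build random disjoint groups $S_1,\dots,S_N$ with

$$
\mathbb Ef(S_k)\ge\int_{k-1}^ky(t)\,dt\qquad(k\le N). \tag{4}
$$

Groups beyond the $K$-th are discarded, and arms beyond the $N$-th stay empty.

A small player's demand is at most $c_ig(m_\star)\le1-e^{-m_\star}$, whereas a large player's demand is at least $1-e^{-m_\star}$. The large demands thus come first in $y$, and we meet them by placing each large player alone. **From now on, we assume that all players are small.** By (3), we then have $y<1/e$.

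**Costs.** For $0<v<1/e$, let

$$
\kappa_i(v)=\begin{cases}v/p_i&\text{if }v\le p_i,\\ G(v/c_i)/w_i&\text{if }v\ge p_i.\end{cases}
$$

This is the fractional number of copies of player $i$ needed for occupancy $v$. More precisely,

$$
v=c_iVe^{-\max\{V,w_i\}},\qquad\text{where }V=w_i\kappa_i(v). \tag{5}
$$

The following inequality says that each player can meet its own demand and keep a reserve of $w_i/2$.

**Lemma 7.** *Every small player satisfies $\int_0^1\kappa_i(y_i(s))\,ds\le1-w_i/2$.*

The proof, in Appendix C, shows that the integral is a convex function of $w_i$. It tends to $J(\rho)=1$ at $0$ and equals $\rho$ at $m_\star$.

The policy lets the most active players serve the highest demands, regardless of whose demands they are.

> **Algorithm 2 (sweep).**
>
> 1. Set $t_0=0$. For $i=1,\dots,N$, let $t_i$ be the largest number in $[t_{i-1},N]$ with $\int_{t_{i-1}}^{t_i}\kappa_i(y(t))\,dt\le1-w_i/2$.
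> 2. Let $\xi_{ik}$ be the integral of $\kappa_i(y(t))$ over $[t_{i-1},t_i]\cap[k-1,k]$.
> 3. Set $x_{ik}=\xi_{ik}+w_i/2$ if $t_i<N$ and $k=\lceil t_i\rceil$. Otherwise set $x_{ik}=\xi_{ik}$.
> 4. Draw a single uniform $U\in[0,1)$. Put player $i$ in $S_k$ if $\sum_{l<k}x_{il}\le U<\sum_{l\le k}x_{il}$.

Players with $t_i<N$ have $\sum_kx_{ik}=1$. The next player has total at most $1$, and any later players have total $0$. Also, $x_{ik}>0$ exactly when the two intervals in step 2 overlap in positive length. The groups are therefore successive intervals of players. Step 4 is a form of systematic sampling (Madow, 1949).

**Lemma 8.** *The sweep reaches $t_N=N$. Moreover, $y(t)\le c_ig(m_\star)$ for all $t\in(t_{i-1},t_i)$.*

*Sketch of proof.* More active players have a comparative advantage at higher occupancies. The sorted assignment therefore serves at least as much demand as the assignment of Lemma 7. Appendix D proves this with explicit multipliers.

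**Lemma 9.** *The groups produced by the sweep satisfy (4).*

*Sketch of proof.* Only the first and last candidates of a group are random. Since they use the same $U$, the group's log-load varies by at most the log-load $w_a$ of its first candidate. The resulting loss is covered by that candidate's reserve $w_a/2$. Appendix E gives the estimates.

Lemma 9 completes the proof of Theorem 6. Together with Theorem 4, it shows that the best worst-case ratio of ordinal policies is exactly $\rho^\star$.

### 4.4 Computing the allocations

The sweep involves transcendental quantities, but its interval structure gives algorithms that avoid its integrals.

**Corollary 10.** *For rational $p$ and $\varepsilon\in(0,1)$, an ordinal policy of ratio $(1-\varepsilon)\rho^\star$ can be computed in time polynomial in the input size, $K$ and $1/\varepsilon$. If $\theta$ is known, a deterministic allocation with payout at least $\rho^\star\,\mathrm{OPT}(\theta)$ can be found with $O(KN^2)$ arithmetic operations.*

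The first algorithm is a linear program and the second is a longest-path computation. See Appendix F.

## 5 Online considerations

Arroues-Paykin et al. (2026) combine their oracle with CUCB. For stochastic payouts, this gives $1/\sqrt e$-approximation regret $O(\sqrt{K\min\{K,N\}T\ln T})$. With an ordinal policy, only the assignment of groups to arms has to be learned. This is a linear problem over permutations, and it remains tractable for adversarial payouts.

Let $X_1,\dots,X_T\in[0,1]^K$ be arbitrary payout vectors, fixed in advance. The arms are no longer sorted. A central learner knows $p$ and picks an allocation in each round. It then observes which arms had exactly one active player, together with the payouts of those arms.

**Theorem 11.** *Given an ordinal policy of ratio $\alpha>0$, there is a learner that only permutes the groups of this policy and whose expected total payout is at least*

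$$
\alpha\max_S\sum_{t\le T}\mu_{X_t}(S)-\sqrt{8KMT},\qquad M=\min\Big\{K,\sum_ip_i\Big\}.
$$

*In particular, this holds with $\alpha=\rho^\star$.*

The proof, in Appendix G, is a reduction to the semi-bandit method of Audibert, Bubeck and Lugosi (2014). Each round requires a convex minimization over a permutahedron and a decomposition of the minimizer into permutations. The allocation problem is solved only once, before the first round.

## 6 Conclusion

The ranking of the arms secures a fraction $\rho^\star\approx0.772$ of the optimal payout for every population of players, and this constant is best possible. The worst case is approached by identical, rarely active players.

Randomization is necessary to reach $\rho^\star$. We have not determined the best deterministic ratio, which Theorem 5 places between $e^{-1/e}$ and $1/\sqrt2$. Our rounding also uses one random number shared by all players. Whether independent private randomization achieves $\rho^\star$ remains open.

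# Appendix

## A Bounds for deterministic policies

We prove Theorem 5. Put $\gamma=e^{-1/e}=e\,g(1/e)$ and fix $k\le K$. By Lemma 2, the guarantee for next fit amounts to $\sum_{l\le k}f(S_l)\ge\gamma\,\mathrm{OPT}_k$.

**Case 1: the first $k$ groups contain all players.** Removing the last member of a group leaves a log-load below $1/e$. That member is the least active one, so the same holds when any other member is removed. Player $i$ therefore contributes at least $\gamma p_i$. Since $\mathrm{OPT}_k\le\sum_ip_i$, the inequality follows.

**Case 2: they contain players $1,\dots,j$, with $j<N$.** Players with $w_i\ge1/e$ are alone. Every other group among the first $k$ has log-load in $[1/e,2/e]$. Define

$$
v_i=p_i\quad\text{if }w_i\ge1/e,\qquad v_i=c_i\,g(1/e)\quad\text{otherwise}.
$$

The sequence $(v_i)$ is nonincreasing and at least $\gamma/e$. By (2), $\gamma\phi_i(s)\le v_is$.

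Let $\sigma_i=w_i/W(S_l)$ for $i\in S_l$ with $l\le k$, and let $\sigma_i=0$ for $i>j$. Then $\sum_i\sigma_i=k$ and

$$
\sum_{l\le k}f(S_l)=\sum_{l\le k}\sum_{i\in S_l}\sigma_ic_i\,g(W(S_l))\ge\sum_i\sigma_iv_i.
$$

We claim that, for all $i$ and all $s\in[0,1]$,

$$
\gamma\phi_i(s)\le v_i\sigma_i+v_j(s-\sigma_i). \tag{6}
$$

If $i>j$, or if $i\le j$ and $s\le\sigma_i$, this follows from $\gamma\phi_i(s)\le v_is$. In the remaining case $\sigma_i<1$, so $w_i<1/e$ and $\sigma_i/w_i\ge e/2$. On $[\sigma_i,1]$ we then have

$$
\phi_i'\le c(1/e)\,H'(e/2)<1.21\cdot0.26<1/e.
$$

Thus $\gamma\phi_i'\le v_j$ on this interval, which proves (6). Summing (6) over shares of total at most $k$ gives $\gamma R_k\le\sum_i\sigma_iv_i$. Lemma 3 concludes.

**The upper bound.** Take two arms and two players with $p=1-1/\sqrt2$. Then $\mathrm{OPT}_1=\sqrt2\,p$ and $\mathrm{OPT}_2=2p$. If both players are in $S_1$, the total occupancy is $\mathrm{OPT}_2/\sqrt2$. Otherwise $f(S_1)\le p=\mathrm{OPT}_1/\sqrt2$. This is the same tradeoff as in the tight example of Hassin and Rubinstein (2002). ∎

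## B Bounds on the constant

We use the classical expansion $G(v)=\sum_{j\ge1}j^{j-1}v^j/j!$. For $j=1,2,3,4$, the elementary integrals $\int_0^1u^{2j-2}e^{-ju}\,du$ lie respectively in

$$
(0.6321,\,0.6322),\quad(0.0808,\,0.0809),\quad(0.0182,\,0.0183),\quad(0.0048,\,0.0049).
$$

At $\rho=0.775$, the bound $G(v)\ge v+v^2+\frac32v^3+\frac83v^4$ shows that the integral in (1) exceeds $0.5557$. Also, $g(0.4445)<0.775/e<g(0.45)$. Hence $J(0.775)>1.0002$, which gives $\rho^\star<0.775$ and $m_\star<0.45$.

At $\rho=0.77$, we have $G(\rho/e)<0.44$. Since the series has positive coefficients, this implies $G(v)\le v+v^2+\frac32v^3+6.6\,v^4$ on $[0,0.77/e]$. Hence $J(0.77)<0.44+0.5587<1$. This proves (3). ∎

## C The cost of a player's own demand

We prove Lemma 7. Let $m(u)=G(\rho u^2e^{-u})$ for $u\in(0,1]$, so that $m(1)=m_\star$. By (3), $\rho ue^{-u/2}<1/2$. Therefore $\rho u^2e^{-u}\le g(u/2)$, that is, $m(u)\le u/2$. Logarithmic differentiation of $g(m(u))=\rho u^2e^{-u}$ then gives

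$$
0<m'(u)=\frac{m(u)}{1-m(u)}\cdot\frac{2-u}{u}\le1.
$$

Let $u_0=u_0(w)$ be the inverse of $m$, defined for $w\in(0,m_\star]$. It satisfies $u_0\ge2w$ and $u_0'\ge1$.

Fix a player with $w_i=w$. On $s\in[0,w]$, its demand is $c_ig(m_\star)\ge p_i$. The cost there is $m_\star/w$, so this interval contributes $m_\star$.

On $s\in[w,1]$, substitute $u=w/s$, so that $|ds|=w\,du/u^2$. The demand is $c_ig(m(u))$, which is at least $p_i$ exactly when $u\ge u_0$. The cost is $m(u)/w$ for $u\ge u_0$, and $\rho u^2e^{w-u}/w$ for $w\le u\le u_0$. The total cost is therefore

$$
\eta(w)=m_\star+\int_{u_0}^1\frac{m(u)}{u^2}\,du+\rho\big(1-e^{w-u_0}\big).
$$

The definition of $u_0$ gives $w/u_0^2=\rho e^{w-u_0}$. The terms containing $u_0'$ thus cancel on differentiation, leaving

$$
\eta'(w)=-\rho\,e^{w-u_0(w)}.
$$

Since $u_0'\ge1$, this derivative is nondecreasing, so $\eta$ is convex.

At the endpoints, $\eta(0^+)=J(\rho)=1$ and $\eta(m_\star)=\rho$. The second equality uses $m_\star=\rho e^{m_\star-1}$. Convexity and (3) now give

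$$
\eta(w)\le1-\frac{1-\rho}{m_\star}\,w\le1-\frac w2. \qquad ∎
$$

## D Feasibility of the sweep

We prove Lemma 8 by a comparative-advantage argument. The elasticity $v\kappa_i'(v)/\kappa_i(v)$ equals $1$ for $v<p_i$, and $1/(1-G(v/c_i))$ for $v>p_i$. For fixed $v$, it is nonincreasing in $p_i$. Consequently,

$$
\kappa_i(v)/\kappa_{i+1}(v)\ \text{ is nonincreasing in }v. \tag{7}
$$

**Claim.** *Let $0\le j\le N$ and $v_0\ge0$. Suppose that no player $i>j$ has demand above $v_0$, and let $t^*$ be the measure of $\{t:y(t)>v_0\}$. Then $t_j\ge t^*$.*

For $j=0$ we have $t^*=0$. Now let $j\ge1$, and suppose that $t_j<t^*$. Then $t_j<N$, so the inequality in step 1 of the sweep is an equality for every $i\le j$.

Define positive multipliers by $\pi_1=1$ and

$$
\pi_{l+1}\kappa_{l+1}(y(t_l))=\pi_l\kappa_l(y(t_l))\qquad(1\le l<j),
$$

and let $\Gamma(v)=\min_{l\le j}\pi_l\kappa_l(v)$.

By (7), $\pi_l\kappa_l(v)\le\pi_{l+1}\kappa_{l+1}(v)$ when $v\ge y(t_l)$, and the reverse inequality holds when $v\le y(t_l)$. For $t\in(t_{i-1},t_i)$, we have $y(t)\le y(t_l)$ if $l<i$, and $y(t)\ge y(t_l)$ if $l\ge i$. The minimum defining $\Gamma(y(t))$ is thus attained at $l=i$. It follows that

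$$
\sum_{i\le j}\pi_i\Big(1-\frac{w_i}2\Big)=\int_0^{t_j}\Gamma(y(t))\,dt<\int_0^{t^*}\Gamma(y(t))\,dt\le\sum_{i\le j}\int_0^1\Gamma(y_i(s))\,ds.
$$

The last step holds because all demand above $v_0$ comes from players $1,\dots,j$. By $\Gamma\le\pi_i\kappa_i$ and Lemma 7, the right side is at most the left side. This contradiction proves the claim.

Taking $(j,v_0)=(N,0)$ gives $t_N=N$. Taking $(j,v_0)=(i-1,\,c_ig(m_\star))$ gives the second assertion of the lemma. ∎

## E Per-arm rounding inequality

We prove Lemma 9. Fix $k$. By Lemma 8, the intervals $[t_{i-1},t_i]$ cover $[k-1,k]$. Let $a,\dots,b$ be the players with $x_{ik}>0$. All integrals in this appendix are over $[k-1,k]$.

If $a=b$, then $\mathbb Ef(S_k)\ge p_a\xi_{ak}\ge\int y$, because (5) gives $p_a\kappa_a(v)\ge v$. Assume from now on that $a<b$, and put

$$
L_0=\sum_i\xi_{ik}r_i,\qquad W_0=\sum_i\xi_{ik}w_i.
$$

We show that

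$$
\int y\ \le\ L_0e^{-W_0}\big(1+0.021\,w_a^2\big)\ \le\ L_0e^{-W_0}\,e^{0.046\,w_a^2}\ \le\ \mathbb Ef(S_k). \tag{8}
$$

The middle inequality is immediate.

**Step 1: the target.** For $t\in(t_{i-1},t_i)$, set $V(t)=w_i\kappa_i(y(t))$ and $C(t)=c_i$. Then $W_0=\int V$ and $L_0=\int CV$. Equation (5) gives $y\le C\,g(V)$. Lemma 8 gives $V\le m_\star<0.45$. In particular,

$$
W_0\le0.45,\qquad W_0\le L_0\le0.45\,c_a<0.57. \tag{9}
$$

Let $d=V-W_0$, so that $\int d=0$ and $|d|<1$. Using $e^{-d}\le1-d+d^2$, we get

$$
V(1-e^{-d})\ge W_0d+(1-V)d^2\ge W_0d+d^2/2.
$$

The function $(c(w)-1)/w$ is increasing and is below $0.6$ at $w=0.45$. Hence $|C-\bar c|\le0.3\,w_a$, where $\bar c=(1+c_a)/2$. Using $C\ge1$ and $\int d=0$, and then minimizing over $d$ pointwise,

$$
L_0-e^{W_0}\!\int C\,g(V)=\int CV(1-e^{-d})\ge\int\Big((C-\bar c)W_0d+\frac{d^2}2\Big)\ge-0.045\,w_a^2W_0^2.
$$

By (9), $W_0^2\le0.45\,L_0$. This proves the first inequality in (8).

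**Step 2: the fluctuations.** Players strictly between $a$ and $b$ always belong to $S_k$. Player $a$ belongs to it when $U\ge1-x_{ak}$, and player $b$ when $U<x_{bk}$. At most one of the events "both are present" and "both are absent" is therefore possible.

Since $r_b\le r_a$ and $w_b\le w_a$, the random variables $L=L(S_k)$ and $W=W(S_k)$ lie in intervals of lengths $r_a$ and $w_a$. Their standard deviations are at most half these lengths, so $\operatorname{Cov}(L,W)\le r_aw_a/4$.

Write $\bar L=\mathbb EL$ and $\bar W=\mathbb EW$. Jensen's inequality under the probability measure with density $L/\bar L$ gives

$$
\ln\mathbb E\big[Le^{-W}\big]\ge\ln\bar L-\frac{\mathbb E[LW]}{\bar L}\ge\Phi(\bar L,\bar W),
\qquad
\Phi(\ell,\omega):=\ln\ell-\omega-\frac{r_aw_a}{4\ell}.
$$

**Step 3: the reserves of the other players.** Since $k-1<t_a<k$, player $a$ adds its reserve to group $k$. Put

$$
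L_1=L_0+r_aw_a/2,\qquad W_1=W_0+w_a^2/2.
$$

The pair $(\bar L,\bar W)$ is obtained from $(L_1,W_1)$ by adding the remaining reserves. As $r_i\ge w_i$, we have $\bar L-L_1\ge\bar W-W_1\ge0$.

Any player $i\ne a$ that adds its reserve here has $x_{ik}=1$ and $\xi_{ik}=1-w_i/2\ge0.775$. By (9) and $r_a<0.57$,

$$
\bar L\le0.57/0.775+0.57\cdot0.225<1.
$$

Thus $\ln\bar L-\ln L_1\ge\bar L-L_1\ge\bar W-W_1$. The last term of $\Phi$ also increases with $\ell$, so $\Phi(\bar L,\bar W)\ge\Phi(L_1,W_1)$.

**Step 4: the reserve of player $a$.** Let $\delta=r_aw_a/(2L_0)$. Direct substitution gives

$$
\Phi(L_1,W_1)=\ln L_0-W_0+\chi(\delta)-\frac{w_a^2}2,\qquad\chi(\delta):=\ln(1+\delta)-\frac{\delta}{2(1+\delta)}.
$$

The derivative $\chi'(\delta)=\frac12-\frac{\delta^2}{2(1+\delta)^2}$ is positive and at least $(1-\delta^2)/2$. By (9), $\delta\ge\delta_0:=w_a^2/0.9$. Also $\delta_0\le0.225$. Therefore

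$$
\chi(\delta)\ge\chi(\delta_0)\ge\frac{\delta_0}2\Big(1-\frac{\delta_0^2}3\Big)\ge0.546\,w_a^2.
$$

Since $f(S_k)=Le^{-W}$, Steps 2 to 4 give the last inequality in (8). ∎

## F Computation over interval allocations

We prove Corollary 10. Form an acyclic graph with nodes $(k,i)$ for $0\le k\le K$ and $0\le i\le N$. For $j\ge i$, an arc from $(k-1,i)$ to $(k,j)$ represents the group $S_k=\{i+1,\dots,j\}$. Allocations into successive intervals correspond to paths from $(0,0)$ to the last layer. The occupancies of all intervals can be computed with $O(N^2)$ operations.

If $\theta$ is known, give each arc the weight $\theta_kf(S_k)$ and take a longest path. Its payout is at least the expected payout of the policy in Theorem 6.

For the ordinal policy, we first compute rational numbers $\tilde R_k\in[(1-\varepsilon)R_k,R_k]$. Restrict the shares in the definition of $R_k$ to multiples of $1/\lceil2N/\varepsilon\rceil$. Multiplying optimal shares by $1-\varepsilon/2$ and rounding up preserves feasibility. Since each $\phi_i$ is concave and increasing with $\phi_i(0)=0$, the restriction loses at most a factor $1-\varepsilon/2$. The restricted problem is solved by dynamic programming over the total share, with each $\phi_i$ evaluated from below to relative accuracy $\varepsilon/2$.

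Distributions over paths correspond to unit flows, and $\mathbb Ef(S_k)$ is linear in the flow. Maximize $\alpha$ over unit flows, subject to

$$
\sum_{l\le k}\mathbb Ef(S_l)\ge\alpha\tilde R_k\qquad(k\le K).
$$

By Theorem 6, this linear program has value at least $\rho^\star$. By Lemmas 2 and 3, a path decomposition of an optimal flow is a policy of ratio $(1-\varepsilon)\rho^\star$. ∎

## G Proof of the regret bound

We prove Theorem 11. Let $z_k=\mathbb Ef(S_k)$ for the given policy, and let $Z=\sum_kz_k\in(0,M]$. Let $P$ be the convex hull of the permutations of $z$. Sorting the arms by cumulative payout and applying Definition 1 gives

$$
\max_{q\in P}\sum_t\langle q,X_t\rangle\ge\alpha\max_S\sum_t\mu_{X_t}(S). \tag{10}
$$

Set $\Psi(q)=-2\sum_k\sqrt{q_k}$ and $\lambda=\sqrt{2/T}$. In round $t$, compute

$$
q_t=\arg\min_{q\in P}\Big\{\lambda\sum_{s<t}\langle q,\hat\ell_s\rangle+\Psi(q)\Big\}.
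$$

Its coordinates are positive, because $P$ contains a positive vector and the square root has infinite slope at $0$.

Draw a permutation such that the permuted vector $z$ has mean $q_t$. Independently draw groups from the policy, and send them to the arms according to this permutation. Let $O_{t,k}$ indicate that arm $k$ has exactly one active player. Given the past, $O_{t,k}$ has mean $q_{t,k}$. The expected payout is thus $\langle q_t,X_t\rangle$, and

$$
\hat\ell_{t,k}=O_{t,k}(1-X_{t,k})/q_{t,k}
$$

is an observable, unbiased estimate of $1-X_{t,k}$.

The standard inequality for follow-the-regularized-leader (Lattimore and Szepesvári, 2020, Chapter 28) states that, for every $q\in P$,

$$
\sum_t\langle q_t-q,\hat\ell_t\rangle\le\frac{\Psi(q)-\Psi(q_1)}\lambda+\sum_t\Big(\langle q_t-q_{t+1},\hat\ell_t\rangle-\frac{D(q_{t+1},q_t)}\lambda\Big).
$$

Here $D(u,v)=\sum_k(\sqrt{u_k}-\sqrt{v_k})^2/\sqrt{v_k}$ is the Bregman divergence of $\Psi$.

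The first term is at most $2\sqrt{KZ}/\lambda$. For the others, use $v-u\le2\sqrt v(\sqrt v-\sqrt u)$ and complete the square. The $t$-th summand is then at most $\lambda\sum_kq_{t,k}^{3/2}\hat\ell_{t,k}^2$, whose conditional expectation is at most $\lambda\sum_k\sqrt{q_{t,k}}\le\lambda\sqrt{KZ}$.

All points of $P$ have coordinate sum $Z$, so taking expectations gives

$$
\mathbb E\sum_t\langle q-q_t,X_t\rangle\le\Big(\frac2\lambda+\lambda T\Big)\sqrt{KZ}=\sqrt{8KZT}.
$$

Combining this with (10) and $Z\le M$ proves the theorem. ∎
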